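# Bounded Regret from Multiple Good Arms in Multi-Objective Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ann and Oh (2026) proved that a near-greedy algorithm has effective Pareto regret $\tilde O(\sqrt T)$ when the objective parameters span $\mathbb R^d$ and the arms are $\gamma$-good with $\gamma\ge1-\lambda^2/18$. Here $\lambda$ is the least eigenvalue of the second-moment matrix of the objective parameters. Under the same assumptions, we obtain regret $\tilde O(d/\lambda)$ at unit noise level, with no dependence on the horizon, the number of arms or any gap. The algorithm keeps their asymptotic fairness guarantee, and a lower bound shows that the rate is minimax optimal up to logarithmic factors. We also determine how much goodness is needed. The regret is bounded whenever $\gamma>\sqrt{1-\lambda}$, while $\Omega(\log T)$ regret is unavoidable if equality is allowed. Without goodness, $O(\log T)$ regret is still attainable.

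## 1 Introduction

Several objectives can make a bandit problem easier to explore. If each objective has a good arm and the objectives point in different directions, then exploiting them in turn produces informative data. Ann and Oh (2026) formalized this *implicit exploration* for fixed features. Their main theorem bounds the effective Pareto regret of the algorithm MOGRO-RW by

$$\frac{16\sigma}{\lambda_{\rm inc}}\sqrt{2dT\log(dT)}+4T_0+6M+\frac{20d}{\lambda_{\rm inc}}.$$

Here $M$ is the number of objectives, $T_0$ is the length of an initial exploration phase, and $\lambda_{\rm inc}$ depends on the goodness parameters, on $\lambda$ and on the distribution of the scalarization weights.

Their proof charges each round the current estimation error, which has order $t^{-1/2}$. However, an arm has zero regret as soon as it is optimal for *some* weight vector, which need not be the one the learner intended. This leads to our question:

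> *Must estimation error keep producing regret when the objectives span the feature space?*

We show that it need not. If the weight vector is moved slightly into the interior of the simplex, the estimated scalarized objective equals a positive combination of the true objectives. The greedy arm is then exactly optimal, however small the gaps are.

### 1.1 Contributions

- **Bounded regret.** Our algorithm MOSG has regret $\tilde O((1+\sigma^2d)/\lambda)$ for all $T$ under the assumptions of Ann and Oh (Theorem 1). It needs neither $T$ nor the goodness parameters, and it retains their asymptotic fairness bound for every weight distribution (Theorem 2).
- **Minimax rate.** Under those assumptions, with $\sigma=1$ and $M\ge 2d-2$, the minimax regret is $\min\{T,d\sqrt T,d/\lambda\}$ up to logarithmic factors that do not involve $T$ (Theorem 3 and Corollary 1).
- **Sharp goodness threshold.** Theorem 1 needs only $\gamma>\sqrt{1-\lambda}$, and this cannot be weakened. Without goodness, gap-free logarithmic regret is attainable and is optimal in $T$ (Theorem 4).

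### 1.2 Related work

**Multi-objective bandit.** Pareto regret is due to Drugan and Nowé (2013). Lu et al. (2019) obtained $\tilde O(\sqrt T)$ bounds for generalized linear rewards. Park et al. (2025) introduced effective Pareto optimality, related it to linear scalarization, and proved an $\tilde O(d^{3/2}\sqrt T)$ bound for Thompson sampling. For unstructured arms, Guan and Xu (2026) certify one optimal arm and commit to it. Their regret is $O(K\log T/g^\dagger)$, where $g^\dagger$ is the largest objective-wise gap. Xu (2026) combines logarithmic regret with balanced sampling under a separation condition. Our bounds require no gap or separation.

**Free exploration.** Greedy algorithms succeed when random contexts are sufficiently diverse (Kannan et al., 2018; Bastani et al., 2021). When the optimal arms of different contexts span the space, regret can be sublogarithmic (Hao et al., 2020) or constant (Papini et al., 2021), with a constant that depends on the minimum gap. Gan et al. (2019) obtain constant regret from diverse user preferences when every arm is optimal for some users.

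The closest work is Ann and Oh (2026). We take from it the model, the use of random weights, and the idea that good arms make the Gram matrix grow linearly. We also use two standard ideas: phased elimination with optimal design (Lattimore and Szepesvári, 2020, Chapter 22), and the quadratic relation between error and regret on a ball (Rusmevichientong and Tsitsiklis, 2010).

## 2 Problem settings

### 2.1 Notations

Write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|x\|$, and $\|x\|_A=\sqrt{x^\top Ax}$. The standard basis vectors are $e_i$, and $\mathbb S^{M-1}$ is the probability simplex in $\mathbb R^M$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

### 2.2 Multi-objective linear bandits

The learner knows a finite arm set $\mathcal X\subset\mathbb R^d$. The matrix $\Theta=(\theta_1,\dots,\theta_M)\in\mathbb R^{d\times M}$ is unknown. In round $t$, the learner plays $x(t)\in\mathcal X$ and observes $x(t)^\top\theta_m+\eta_m(t)$ for every $m\in[M]$.

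Given the past and the learner's randomization, each $\eta_m(t)$ is centered and $\sigma^2$-sub-Gaussian, for a known $\sigma>0$. As in Ann and Oh (2026), the noises of different objectives may be dependent.

#### 2.2.1 Effective Pareto regret

An arm is *effective Pareto optimal* if no mixture of arms is at least as good in every objective and strictly better in one. The gap $\Delta(x)$ is the infimum of the $\epsilon\ge0$ for which no mixture dominates $\Theta^\top x+\epsilon\mathbf 1$. By the minimax theorem,

$$\Delta(x)=\max_{z\in\operatorname{conv}\mathcal X}\min_{m}\,(z-x)^\top\theta_m=\min_{w\in\mathbb S^{M-1}}\max_{z\in\mathcal X}\,(z-x)^\top\Theta w.\tag{1}$$

The effective Pareto regret is $\mathbf{EPR}(T)=\sum_{t\le T}\mathbb E\,\Delta(x(t))$.

#### 2.2.2 Effective Pareto fairness

The fairness index of Ann and Oh measures how often the least favored weight vector is served:

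$$\mathrm{EPFI}_{\epsilon,T}=\inf_{w\in\mathbb S^{M-1}}\frac1T\sum_{t\le T}\mathbb P\Big(\max_{z\in\mathcal X}(z-x(t))^\top\Theta w<\epsilon\Big).$$

For a distribution $\mathcal W$ on the simplex, let $\psi_{\epsilon,\mathcal W}=\inf_w\mathbb P_{w'\sim\mathcal W}(\|\Theta w'-\Theta w\|<\epsilon)$. Their asymptotic lower bound on the index of MOGRO-RW is $\psi_{\epsilon/3,\mathcal W}$.

## 3 Proposed algorithm

### 3.1 Multi-Objective Shrunk Greedy (MOSG) algorithm

Both ingredients of the algorithm are computed from an estimate $\hat\Theta=(\hat\theta_1,\dots,\hat\theta_M)$ and a confidence radius $r\in(0,\infty]$.

**Shrunk greedy selection.** Let $\hat\Sigma=\hat\Theta\hat\Theta^\top/M$ and $\hat\lambda=\lambda_{\min}(\hat\Sigma)$. If $r=\infty$ or $\hat\lambda=0$, set $s=\infty$. Otherwise set

$$s=\frac{4r}{\sqrt{\hat\lambda}},\qquad p_m=\frac1{2M}\Big(1+\frac{\hat\theta_m^\top\hat\Sigma^{-1}\hat\theta_m}{d}\Big).$$

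Since $\sum_m\hat\theta_m^\top\hat\Sigma^{-1}\hat\theta_m=Md$, the vector $p$ lies in $\mathbb S^{M-1}$. When $s\le1$, define

$$w^\circ=(1-s)w+sp,\qquad \mathrm{SG}(w)=\arg\max_{x\in\mathcal X}x^\top\hat\Theta w^\circ,$$

with ties broken by any fixed rule.

**Candidate arms.** Let $\hat x_m$ maximize $x^\top\hat\theta_m$ over $\mathcal X$, and put

$$\mathcal A=\bigcup_{m\in[M]}\big\{x\in\mathcal X:\ (\hat x_m-x)^\top\hat\theta_m\le r\|\hat x_m-x\|\big\}.$$

If $r=\infty$, put $\mathcal A=\mathcal X$.

> **Algorithm 1 (MOSG).** Input: $\sigma$ and a weight distribution $\mathcal W$.
>
> For $\ell=1,2,\dots$, run an epoch of $n_\ell=2^\ell$ rounds, with $L_\ell=2\log(2Mn_\ell)$.
>
> 1. Using epoch $\ell-1$ only, compute the Gram matrix $V=\sum_t x(t)x(t)^\top$, the least-squares estimate $\hat\Theta$, and $r=\sigma\sqrt{2dL_\ell/\lambda_{\min}(V)}$. If $\ell=1$ or $V$ is singular, set $r=\infty$.
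> 2. If $s\le1$, compute $z_m=\mathrm{SG}(e_m)$ for $m\in[M]$ and $\hat\zeta=\lambda_{\min}\big(\frac1M\sum_mz_mz_m^\top\big)^{1/2}$.
> 3. **Greedy epoch.** If $s\le1$ and $s\le\hat\zeta$, play $\mathrm{SG}(w(t))$ in each round. The weights are independent. Each is uniform on $\{e_1,\dots,e_M\}$ with probability $1/\ell$, and is drawn from $\mathcal W$ otherwise.
> 4. **Design epoch.** In all other cases, play independent draws from a distribution $\pi$ on $\mathcal A$ that maximizes $\lambda_{\min}(\mathbb E_\pi xx^\top)$.

Step 4 is a semidefinite program, solved at most once per epoch. No Pareto front is computed.

### 3.2 Why the regret stops growing

Spanning objectives generate a cone with nonempty interior, and every direction in that interior selects an effective Pareto optimal arm. Shrinking toward $p$ keeps the estimated direction inside this cone. Goodness ensures that the arms $z_m$ span $\mathbb R^d$. A greedy epoch therefore supplies the data for the next epoch at no cost.

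## 4 Analysis

The first two assumptions are those of Ann and Oh (2026).

**Assumption 1 (Boundedness).** All arms satisfy $\|x\|\le1$, and all objectives satisfy $\|\theta_m\|=1$.

**Assumption 2 (Spanning).** The matrix $\Sigma=\Theta\Theta^\top/M$ has $\lambda:=\lambda_{\min}(\Sigma)>0$.

These imply $M\ge d$, $\lambda\le1/d$ and $0\le\Delta\le2$. Let $x_m^*$ be a best arm for objective $m$, and put $\gamma=\min_m\theta_m^\top x_m^*$.

**Assumption 3 (Goodness).** $\gamma>\sqrt{1-\lambda}$.

Under this assumption we write

$$g=\sqrt{1-\gamma^2},\qquad \zeta=\sqrt\lambda-g\in(0,1].$$

Ann and Oh require more. For some $\alpha>0$, every $\beta$ within distance $\alpha$ of an objective parameter must have an arm with $x^\top\beta/\|\beta\|\ge1-\lambda^2/18$. We call this *strong goodness*. It implies Assumption 3, with $g\le\lambda/3$ and $\zeta\ge\frac23\sqrt\lambda$.

### 4.1 Effective Pareto regret bound of MOSG

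**Definition 1 (Accuracy).** The estimate $\hat\Theta$ is *$r$-accurate* if

$$|u^\top(\hat\theta_j-\theta_j)|\le r\|u\|/\sqrt d$$

for all $j\in[M]$ and all $u\in\{e_1,\dots,e_d,\Sigma^{-1}\theta_1,\dots,\Sigma^{-1}\theta_M\}$. The condition is vacuous for $r=\infty$.

Accuracy implies $\|\hat\theta_j-\theta_j\|\le r$ for all $j$. The first lemma does not use goodness.

**Lemma 1 (Estimation error is a reweighting).** *Suppose Assumptions 1 and 2 hold, $\hat\Theta$ is $r$-accurate, and $s\le1$. For every $w\in\mathbb S^{M-1}$ there is $v\in(0,\infty)^M$ with $\hat\Theta w^\circ=\Theta v$. Hence $\mathrm{SG}(w)$ is effective Pareto optimal. Moreover, $\|\hat\Theta w^\circ-\Theta w\|\le3s$.*

**Lemma 2 (Exploration within an epoch).** *Suppose Assumptions 1–3 hold and the estimate used in epoch $\ell$ is $r$-accurate. Then:*

*(a) The arm distribution of the epoch satisfies $\lambda_{\min}(\mathbb E\,xx^\top)\ge\zeta^2/(49\ell)$.*

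*(b) If $r<\infty$, every $x\in\mathcal A$ has $\Delta(x)\le18r^2+9gr$.*

*(c) If $r\le r_*:=\zeta\sqrt\lambda/29$, the epoch is greedy and $s\le5r/\sqrt\lambda$.*

Both lemmas are proved in Appendix A.1.

**Theorem 1 (Bounded effective Pareto regret).** *Suppose Assumptions 1–3 hold, and let $\Lambda=\log(eM(1+\sigma)/\zeta)$. For every $\mathcal W$ and every $T$, MOSG satisfies*

$$\mathbf{EPR}(T)\le\frac{C\Lambda^2}{\zeta^2}\left[1+\sigma^2d\Big(\Lambda+\frac{g}{\zeta\sqrt\lambda}\Big)\right].$$

*In particular, under strong goodness,*

$$\sup_T\,\mathbf{EPR}(T)\le C\,\frac{1+\sigma^2d}{\lambda}\,\log^3\frac{eM(1+\sigma)}{\lambda}.$$

*Under Assumptions 1–3, over an infinite horizon, the expected number of rounds that belong to a design epoch or play an arm outside the effective Pareto front is at most $C\Lambda^2\big(\zeta^{-2}+\sigma^2d\,\zeta^{-4}\lambda^{-1}\big)$.*

The proof is in Appendix A.2.

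**Discussion of Theorem 1.** The theorem replaces the $\sqrt T$ growth of the earlier bound by a constant, and it raises the tolerated deficit $1-\gamma$ from $\lambda^2/18$ to about $\lambda/2$. The earlier bound also deteriorates when $\mathcal W$ rarely produces directions near the individual objectives, whereas this one does not depend on $\mathcal W$. By the last statement, MOSG is almost surely greedy in all but finitely many rounds.

### 4.2 Effective Pareto fairness of MOSG

**Theorem 2 (Fairness).** *Under Assumptions 1–3, for all $0<\epsilon'<\epsilon/2$, MOSG satisfies*

$$\liminf_{T\to\infty}\mathrm{EPFI}_{\epsilon,T}\ge\psi_{\epsilon',\mathcal W}.$$

The proof is in Appendix A.3. Taking $\epsilon'=\epsilon/3$ recovers the asymptotic guarantee of MOGRO-RW.

### 4.3 Lower bound

Let $\mathcal I(\lambda_0)$ be the class of instances that satisfy Assumptions 1 and 2, strong goodness, and $\lambda\ge\lambda_0$.

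**Theorem 3 (Lower bound).** *Let $d\ge3$, $M\ge2d-2$ and $0<\lambda_0\le\min\{1/d,\sigma\}/2048$. For every algorithm and every $T$, some instance in $\mathcal I(\lambda_0)$ has*

$$\mathbf{EPR}(T)\ge c\min\{d\lambda_0T,\ \sigma^2d/\lambda_0\}.$$

**Corollary 1 (Minimax rate).** *In the setting of Theorem 3 with $\sigma=1$, the minimax regret over $\mathcal I(\lambda_0)$ lies between $cR$ and $CR\log^3(M/\lambda_0)$, where $R=\min\{T,\ d\sqrt T,\ d/\lambda_0\}$.*

The proofs are in Appendix B.

**Discussion of Theorem 3.** The bound applies to all algorithms, fair or not. Ann and Oh state an $\Omega(\sqrt{dT})$ lower bound, which does not conflict with Theorem 1. Their instances vary with $T$, and their construction for $d\ge3$ has $\lambda\to0$ as $T\to\infty$.

Our construction shares noise between objectives, as the model permits. With independent noises, the same proof gives Theorem 3 with $\sigma/\sqrt M$ in place of $\sigma$.

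### 4.4 The goodness threshold

**Theorem 4 (Regret without Assumption 3).**

*(a) Suppose Assumptions 1 and 2 hold, and let $S\subset\mathcal X$ satisfy $\kappa:=\lambda_{\min}\big(|S|^{-1}\sum_{x\in S}xx^\top\big)>0$. There is an algorithm with inputs $S,\sigma,T$ for which*

$$\mathbf{EPR}(T)\le\frac{200\,\sigma^2d\log(2MT)}{\kappa\lambda}+2|S|+2.$$

*(b) For every $\lambda\in(0,1/2]$, there are two instances with $d=M=2$, the same four arms, and independent Gaussian noises. Both satisfy Assumptions 1 and 2 with this $\lambda$, and both have $\gamma\ge\sqrt{1-\lambda}$. For every algorithm and every $T$, one of them has*

$$\mathbf{EPR}(T)\ge\frac{\sigma^2}{8\lambda}\log\Big(1+\frac{\lambda^2T}{2\sigma^2}\Big).$$

The proof is in Appendix C.

**Discussion of Theorem 4.** The two structural assumptions have separate effects. Spanning objectives reduce gap-free regret from $\sqrt T$ to $\log T$. Good arms then remove the logarithm, and the strict inequality in Assumption 3 cannot be relaxed.

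## 5 Conclusion

When the objectives span the feature space and have good arms, a fair and eventually greedy algorithm attains bounded effective Pareto regret. Its regret is minimax optimal up to logarithmic factors under strong goodness, and it stays bounded up to the exact threshold $\gamma=\sqrt{1-\lambda}$. We have not determined the optimal dependence on $\gamma$ between these two conditions, or the optimal dependence on $d$ and $M$ under independent noises.

## Appendix A. Analysis of MOSG

### A.1 Technical lemmas for Theorem 1

If $\hat\Theta$ is $r$-accurate, the triangle inequality in $\mathbb R^M$ gives

$$\big|\|u\|_{\hat\Sigma}-\|u\|_\Sigma\big|\le r\|u\|\ \text{ for all }u,\qquad\text{and hence}\qquad\big|\sqrt{\hat\lambda}-\sqrt\lambda\big|\le r.\tag{2}$$

**Proof of Lemma 1.** Since $s\le1$, we have $r\le\sqrt{\hat\lambda}/4$. By (2), $\|u\|_\Sigma\ge\frac34\|u\|_{\hat\Sigma}$ for all $u$. Therefore $\sqrt\lambda\ge\frac34\sqrt{\hat\lambda}$ and $\|u\|_{\Sigma^{-1}}\le\frac43\|u\|_{\hat\Sigma^{-1}}$.

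Put $h_m=\|\hat\theta_m\|_{\hat\Sigma^{-1}}$. Then

$$\|\theta_m\|_{\hat\Sigma^{-1}}\le h_m+\tfrac14,\qquad Mp_m=\tfrac12(1+h_m^2/d)\ge\max\{h_m/\sqrt d,\ \tfrac12\}.$$

Consequently,

$$\|\Sigma^{-1}\theta_m\|\le\frac{\|\theta_m\|_{\Sigma^{-1}}}{\sqrt\lambda}\le\frac{16\,(h_m+1/4)}{9\sqrt{\hat\lambda}}\le\frac{8\sqrt d\,Mp_m}{3\sqrt{\hat\lambda}}.\tag{3}$$

Let $f=(\hat\Theta-\Theta)w^\circ$, which is a convex combination of the errors $\hat\theta_j-\theta_j$. The identity $f=\Sigma\Sigma^{-1}f$ reads

$$f=\sum_mq_m\theta_m,\qquad q_m=\tfrac1M(\Sigma^{-1}\theta_m)^\top f.$$

Accuracy and (3) give

$$|q_m|\le\frac{r\,\|\Sigma^{-1}\theta_m\|}{M\sqrt d}\le\frac23sp_m.$$

Thus $\hat\Theta w^\circ=\Theta v$, where $v_m=w_m^\circ+q_m\ge sp_m/3>0$. A mixture dominating $\mathrm{SG}(w)$ would have a strictly larger inner product with $\Theta v$, which is impossible.

Finally, $\|\hat\Theta w^\circ-\Theta w\|\le\|f\|+s\|\Theta p-\Theta w\|\le r+2s$, and $r=s\sqrt{\hat\lambda}/4\le s/3$. ∎

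For $\|x\|\le1$, define $D_m(x)=\sqrt{2-2\theta_m^\top x}$, so that $\|x-\theta_m\|\le D_m(x)$. Put $D_0=\sqrt{2-2\gamma}$. Under Assumption 3, $D_m(x_m^*)\le D_0\le\sqrt2\,g$.

**Lemma A.1.** *Under Assumptions 1–3, the following hold for vectors in the unit ball and $\rho\ge0$.*

*(i) If $(y-x)^\top\theta_m\le\rho\|y-x\|$, then $D_m(x)\le D_m(y)+2\rho$.*

*(ii) If $D_m(y_m)\le D_0+\rho$ for all $m$, then $\lambda_{\min}\big(\frac1M\sum_my_my_m^\top\big)^{1/2}\ge\zeta-\rho$.*

**Proof.** Part (i) follows from

$$D_m(x)^2-D_m(y)^2=2(y-x)^\top\theta_m\le2\rho\,(D_m(x)+D_m(y)).$$

For (ii), note that

$$\|\theta_m-\gamma y_m\|^2\le1+\gamma^2-2\gamma\theta_m^\top y_m=(1-\gamma)^2+\gamma D_m(y_m)^2.$$

Since $(1-\gamma)^2+\gamma D_0^2=g^2$ and $0<\gamma\le1$, the triangle inequality in $\mathbb R^2$ gives $\|\theta_m-\gamma y_m\|\le g+\rho$. For every unit vector $u$, it follows that

$$\sqrt\lambda\le\|u\|_\Sigma\le\Big(\frac1M\sum_m(u^\top y_m)^2\Big)^{1/2}+g+\rho.\qquad∎$$

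If $x$ maximizes $x^\top\beta$ over $\mathcal X$, then $(x_m^*-x)^\top\theta_m\le\|\beta-\theta_m\|\,\|x_m^*-x\|$. Part (i) therefore gives

$$D_m(x)\le D_m(x_m^*)+2\|\beta-\theta_m\|.\tag{4}$$

**Proof of Lemma 2.** Whenever $s\le1$, Lemma 1 and (4) give $D_m(z_m)\le D_0+6s$. By Lemma A.1(ii),

$$\hat\zeta\ge\zeta-6s.\tag{5}$$

(a) In a greedy epoch $s\le\hat\zeta$, so (5) gives $\hat\zeta\ge\zeta/7$. With probability $1/\ell$, the arm played is $z_m$ for a uniform $m$. This proves the claim for greedy epochs.

In a design epoch, every $x_m^*$ belongs to $\mathcal A$. This is immediate if $r=\infty$. Otherwise it follows from

$$(\hat x_m-x_m^*)^\top\hat\theta_m\le(\hat x_m-x_m^*)^\top(\hat\theta_m-\theta_m)\le r\|\hat x_m-x_m^*\|.$$

By Lemma A.1(ii) with $\rho=0$, playing $x_m^*$ for a uniform $m$ gives minimum eigenvalue at least $\zeta^2$. The optimal design does at least as well.

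(b) Let $x$ belong to the $m$-th set in the definition of $\mathcal A$. Then $(\hat x_m-x)^\top\theta_m\le2r\|\hat x_m-x\|$. Lemma A.1(i) and (4) give

$$D_m(x)\le D_m(\hat x_m)+4r\le D_m(x_m^*)+6r.$$

Taking $w=e_m$ in (1), we obtain

$$\Delta(x)\le\tfrac12\big(D_m(x)^2-D_m(x_m^*)^2\big)\le18r^2+6rD_0\le18r^2+9gr.$$

(c) By (2) and $\zeta\le1$, we have $\sqrt{\hat\lambda}\ge\frac{28}{29}\sqrt\lambda$. Hence $s\le\frac{29}7r/\sqrt\lambda\le\zeta/7$. Now (5) gives $\hat\zeta\ge\zeta/7\ge s$. ∎

### A.2 Proof of Theorem 1

**Step 1: a good event for each epoch.** Let $r_\ell$ be the radius used in epoch $\ell$, and let $G_\ell$ be the event that the corresponding estimate is $r_\ell$-accurate. All arms of an epoch can be drawn before the epoch starts. Lemma D.1 therefore gives $\mathbb P(G_\ell^c)\le n_\ell^{-2}$, whether or not earlier estimates were accurate.

Call epoch $\ell$ *long* if $n_\ell\ge784\,\ell L_\ell/\zeta^2$, and *short* otherwise. Epoch 1 is short.

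Let $\ell$ be long, and condition on a history preceding epoch $\ell-1$ on which $G_{\ell-1}$ holds. The arms of epoch $\ell-1$ are then independent. By Lemma 2(a), their expected Gram matrix has minimum eigenvalue at least

$$\mu=\frac{n_\ell\zeta^2}{98\,\ell}\ge8L_\ell.$$

By Lemma D.2, $\lambda_{\min}(V)\ge\mu/2$ except with probability $de^{-L_\ell}\le n_\ell^{-2}$. Define

$$\bar r_\ell^{\,2}=\frac{392\,\sigma^2d\,\ell L_\ell}{\zeta^2n_\ell},\qquad E_\ell=G_\ell\cap\{r_\ell\le\bar r_\ell\}.$$

For every long epoch, we have shown that

$$\mathbb P(E_\ell^c)\le n_\ell^{-2}+n_{\ell-1}^{-2}+n_\ell^{-2}=6n_\ell^{-2}.\tag{6}$$

**Step 2: only early epochs contribute.** Let $J$ be the set of long epochs with $\bar r_\ell>r_*$. If $\ell\notin J$ is long and $E_\ell$ holds, then the epoch is greedy by Lemma 2(c). By Lemma 1, it plays only effective Pareto optimal arms.

Since $\lambda\ge\zeta^2$ and $d\le M$, any epoch that is short or belongs to $J$ satisfies

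$$2^\ell\le C(1+\sigma^2)M\zeta^{-6}\,\ell L_\ell.$$

Using $L_\ell\le CM\ell$ and $\ell^2\le C2^{\ell/2}$, we get $\ell\le C\Lambda$ for these epochs. The definition of $L_\ell$ then gives $\ell L_\ell\le C\Lambda^2$.

Because epoch lengths double, the short epochs have total length at most $C\Lambda^2/\zeta^2$. Also $|J|\le C\Lambda$. With $A=C\sigma^2d\Lambda^2/\zeta^2$, every $\ell\in J$ satisfies

$$n_\ell\bar r_\ell^{\,2}\le A,\qquad n_\ell\le A/r_*^2.$$

**Step 3: summation.** By (6), the expected total length of the long epochs in which $E_\ell$ fails is at most $\sum_\ell6/n_\ell\le6$.

For $\ell\in J$, on $E_\ell$, a greedy epoch has zero regret and a design epoch is covered by Lemma 2(b). These epochs contribute at most

$$\sum_{\ell\in J}n_\ell\big(18\bar r_\ell^{\,2}+9g\bar r_\ell\big)\le18A|J|+9g\sqrt A\sum_{\ell\in J}\sqrt{n_\ell}\le CA\Big(\Lambda+\frac g{r_*}\Big).$$

Charging 2 for each round of a short or failed epoch proves the first bound. Under strong goodness, $\zeta\ge\frac23\sqrt\lambda$ and $g/(\zeta\sqrt\lambda)\le\frac12$, which gives the second.

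Finally, design rounds and nonoptimal pulls occur only in short epochs, failed epochs and epochs in $J$. Their expected number is at most $C\Lambda^2/\zeta^2+6+2A/r_*^2$. ∎

### A.3 Proof of Theorem 2

Since $\bar r_\ell\to0$, Lemma 2(c) shows that every sufficiently late epoch is long and, on $E_\ell$, is greedy with $2\epsilon'+6s\le\epsilon$.

Fix $w$ and a round $t$ of such an epoch. Given $E_\ell$, the event $\|\Theta w(t)-\Theta w\|<\epsilon'$ has probability at least $(1-1/\ell)\psi_{\epsilon',\mathcal W}$. On this event, Lemma 1 shows that $x(t)$ maximizes $x^\top\beta$ for some $\beta$ with $\|\beta-\Theta w\|<\epsilon'+3s$. Hence

$$\max_{z\in\mathcal X}(z-x(t))^\top\Theta w\le2\|\beta-\Theta w\|<\epsilon.$$

By (6), the $t$-th probability in the fairness index is at least $(1-6n_\ell^{-2})(1-1/\ell)\psi_{\epsilon',\mathcal W}$, uniformly in $w$. Averaging over $t$ proves the theorem. ∎

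## Appendix B. Lower bound

We adapt the hypercube argument for the unit ball (Lattimore and Szepesvári, 2020, Chapter 24). The additional difficulty is that the objectives must have unit norm and span $\mathbb R^d$ without revealing the unknown signs. We achieve this by splitting them into two groups that carry the same signs in disjoint coordinates.

### B.1 Construction and technical lemma

Let

$$k=\lfloor(d-1)/2\rfloor,\quad\delta^2=256\lambda_0,\quad a^2=4(d-1)\lambda_0,\quad\omega=\sqrt{1-k\delta^2-a^2}.$$

Then $k\ge d/4$, $k\delta^2\le1/16$, $a^2\le12k\lambda_0$ and $\omega\ge3/4$.

For $\xi\in\{\pm1\}^k$, put $\xi^{[1]}=\sum_{i\le k}\xi_ie_i$ and $\xi^{[2]}=\sum_{i\le k}\xi_ie_{k+i}$. For $i\in[d-1]$, let $j(i)=2$ if $i\le k$ and $j(i)=1$ otherwise. Define

$$\nu_i=\omega e_d+\delta\xi^{[j(i)]},\qquad\theta_{i,\pm}=\nu_i\pm ae_i.$$

The three summands of $\theta_{i,\pm}$ have disjoint supports, so $\|\theta_{i,\pm}\|=1$. Repeat these $2d-2$ vectors cyclically to obtain $M$ objectives. In each round, draw two independent $N(0,\sigma^2)$ variables, and use the $j(i)$-th as the noise of every copy of $\theta_{i,\pm}$.

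Let $\mathcal X$ be a finite set of unit vectors such that every unit vector has inner product at least $1-\lambda_0^2/18$ with some arm. This set does not depend on $\xi$.

Write $u'$ for the first $d-1$ coordinates of $u\in\mathbb R^d$. Each $\theta_{i,\pm}$ occurs at least $M/(4d-4)$ times, so every unit vector $u$ satisfies

$$u^\top\Sigma u\ge\tfrac12\min_i(\nu_i^\top u)^2+2\lambda_0\|u'\|^2.$$

If $\|u'\|^2\ge1/2$, the second term is at least $\lambda_0$. Otherwise $|\nu_i^\top u|\ge(\frac34-\frac14)/\sqrt2$, and the first term is at least $1/16$. Thus $\lambda\ge\lambda_0$. The choice of $\mathcal X$ then gives strong goodness, so all these instances lie in $\mathcal I(\lambda_0)$.

**Lemma B.1.** *Let $N_\xi(x)=\#\{i\le k:\xi_i(x_i+x_{k+i})\le0\}$. In instance $\xi$, every arm satisfies*

$$\|x'\|^2\le8\Delta(x)+8k\delta^2,\qquad\delta^2N_\xi(x)\le8\Delta(x)+k\delta^2/8.$$

**Proof.** Let $w$ attain the minimum in (1). Put $\beta=\Theta w$ and $b=\|\beta\|\in[3/4,1]$. The choice of $\mathcal X$ gives $\Delta(x)\ge b-\lambda_0-\beta^\top x$, so

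$$\|bx-\beta\|^2=2b(b-\beta^\top x)\le2\Delta(x)+2\lambda_0.$$

By convexity, $\|\beta'\|^2\le k\delta^2+a^2$. Therefore

$$\|x'\|^2\le\tfrac{32}9\big(2\Delta(x)+2\lambda_0+k\delta^2+a^2\big).$$

The first claim follows because $2\lambda_0+a^2\le k\delta^2$.

Define $\Pi:\mathbb R^d\to\mathbb R^k$ by $(\Pi u)_i=u_i+u_{k+i}$. Its operator norm is $\sqrt2$. Since $\Pi\theta_{i,\pm}=\delta\xi\pm a\Pi e_i$ and $\|\Pi e_i\|\le1$, we have $\|\Pi\beta-\delta\xi\|\le a$. Hence

$$\delta^2N_\xi(x)\le\|b\Pi x-\delta\xi\|^2\le4\|bx-\beta\|^2+2a^2\le8\Delta(x)+32k\lambda_0.$$

This is the second claim. ∎

### B.2 Proof of Theorem 3

Let $n=\min\{T,\lfloor\sigma^2/(36\delta^4)\rfloor\}$. The condition $\lambda_0\le\sigma/2048$ ensures $n\ge1$. Suppose, for contradiction, that $\mathbf{EPR}(n)<nk\delta^2/64$ in every instance $\xi$.

Let $\mathbb P_\xi$ be the law of the first $n$ rounds, and let $\xi^{\oplus i}$ be $\xi$ with its $i$-th sign flipped. Given the arm $x$, the feedback is equivalent to two independent Gaussians with variance $\sigma^2$ and means $\delta x^\top\xi^{[1]}$ and $\delta x^\top\xi^{[2]}$. The one-round divergence between $\xi$ and $\xi^{\oplus i}$ is therefore $2\delta^2(x_i^2+x_{k+i}^2)/\sigma^2$. (With independent noises across objectives, it is at most $M$ times this.) The chain rule and Lemma B.1 give

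$$\sum_{i\le k}\mathrm{KL}(\mathbb P_\xi,\mathbb P_{\xi^{\oplus i}})\le\frac{2\delta^2}{\sigma^2}\,\mathbb E_\xi\sum_{t\le n}\|x(t)'\|^2\le\frac{18nk\delta^4}{\sigma^2}\le\frac k2.$$

By the Pinsker and Jensen inequalities, the average over $i$ of $\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi^{\oplus i}})$ is at most $1/2$.

For each $t\le n$ and $i\le k$, write $Y=x_i(t)+x_{k+i}(t)$. Then

$$\mathbb P_\xi(\xi_iY\le0)+\mathbb P_{\xi^{\oplus i}}(-\xi_iY\le0)\ge1-\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi^{\oplus i}}).$$

Summing over $i$ and averaging over $\xi$ shows that $\mathbb E_\xi N_\xi(x(t))$ averages at least $k/4$. By Lemma B.1, the average regret over $n$ rounds is at least $nk\delta^2/64$, a contradiction.

Some instance therefore has

$$\mathbf{EPR}(T)\ge nk\delta^2/64\ge nd\lambda_0\ge c\min\{d\lambda_0T,\ \sigma^2d/\lambda_0\}.\qquad∎$$

### B.3 Proof of Corollary 1

For the lower bound, apply Theorem 3 to the subclass $\mathcal I(\lambda_1)\subset\mathcal I(\lambda_0)$, where

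$$\lambda_1=\min\{1/(2048d),\ \max\{\lambda_0,T^{-1/2}\}\}.$$

This gives $cd/\lambda_0$ if $T^{-1/2}\le\lambda_0$, gives $cT$ if $T^{-1/2}\ge1/(2048d)$, and gives $cd\sqrt T$ in between.

For the upper bound, every algorithm has regret at most $2T$. If $T\ge\lambda_0^{-2}$, use Theorem 1. Otherwise run OFUL on the first objective. Its expected regret for that objective is at most $Cd\sqrt T\log(2T)$ (Abbasi-Yadkori et al., 2011), and by (1) this also bounds $\mathbf{EPR}(T)$. In this range $\log(2T)\le C\log(1/\lambda_0)$. ∎

## Appendix C. Proof of Theorem 4

**Part (a).** Play the arms of $S$ cyclically. After each full cycle, compute $\hat\Theta$ from all $n$ observations so far, and set $r=\sigma\sqrt{2dL/(\kappa n)}$ with $L=2\log(2MT)$. As soon as $s\le1$, freeze these quantities and play $\mathrm{SG}(w(t))$ thereafter, with arbitrary weights $w(t)$.

Apply Lemma D.1 to the cyclic schedule continued without stopping. With probability at least $1-1/T$, the estimates after each of the first $T$ cycles are all accurate.

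On this event, (2) shows that $r\le\sqrt\lambda/5$ implies $s\le1$. The cyclic phase therefore lasts at most $|S|+50\sigma^2dL/(\kappa\lambda)$ rounds, each costing at most 2. All later rounds have zero regret by Lemma 1. The complementary event contributes at most 2 to the expected regret. ∎

**Part (b).** Let $b=\sqrt{1-\lambda}$. Take the *lower* arms $(\pm1,0)$ and the *upper* arms $(\pm b,\sqrt\lambda)$. Instance $+$ has the two objectives $(\pm b,\sqrt\lambda)$, and instance $-$ has the two objectives $(\pm b,-\sqrt\lambda)$. The noises are independent $N(0,\sigma^2)$. Both instances have $\Sigma=\operatorname{diag}(1-\lambda,\lambda)$, and their values of $\gamma$ are $1$ and $b$, respectively.

In instance $\pm$, the scalarized objectives are $(\tau b,\pm\sqrt\lambda)$ with $|\tau|\le1$. By (1):

- In instance $-$, each upper arm has gap at least $\min_\tau\{|\tau|b-|\tau|b^2+\lambda\}=\lambda$.
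- In instance $+$, each lower arm has gap at least $\min_\tau\{|\tau|b^2+\lambda-|\tau|b\}=1-b\ge\lambda/2$.

Let $R$ be the larger of the two regrets, and let $N$ count the pulls of upper arms. Lower arms have the same feedback law in both instances. For an upper arm, both means differ by $2\lambda$. Hence

$$\mathrm{KL}(\mathbb P_-,\mathbb P_+)=\frac{4\lambda^2}{\sigma^2}\,\mathbb E_-N\le\frac{4\lambda R}{\sigma^2}=:u.$$

By Lemma D.3,

$$2R\ge\frac{\lambda T}4\big(\mathbb P_-(N\ge T/2)+\mathbb P_+(N<T/2)\big)\ge\frac{\lambda T}8e^{-u}.$$

Thus $\lambda^2T/(2\sigma^2)\le2ue^u\le e^{2u}-1$. Solving for $R$ proves the claim. ∎

## Appendix D. Auxiliary lemmas

**Lemma D.1.** *Suppose Assumption 2 holds and a batch of arms is chosen before any of its rewards are observed. If its Gram matrix $V$ is invertible, then with conditional probability at least $1-4M^2e^{-L}$, the least-squares estimate from the batch is $r$-accurate for $r=\sigma\sqrt{2dL/\lambda_{\min}(V)}$.*

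**Proof.** For fixed $u$ and $j$,

$$u^\top(\hat\theta_j-\theta_j)=\sum_t\big(u^\top V^{-1}x(t)\big)\,\eta_j(t).$$

The coefficients are fixed before the batch. The sum is therefore sub-Gaussian with variance proxy $\sigma^2u^\top V^{-1}u\le\sigma^2\|u\|^2/\lambda_{\min}(V)$. Its absolute value exceeds $r\|u\|/\sqrt d$ with probability at most $2e^{-L}$. Definition 1 involves at most $M(d+M)\le2M^2$ pairs $(u,j)$, and a union bound finishes the proof. ∎

**Lemma D.2 (Matrix Chernoff; Tropp, 2012, Theorem 1.1).** *Let $X_1,\dots,X_n$ be independent $d\times d$ random matrices with $0\preceq X_t\preceq I$. If $\lambda_{\min}(\sum_t\mathbb EX_t)\ge\mu$, then $\mathbb P\big(\lambda_{\min}(\sum_tX_t)\le\mu/2\big)\le de^{-\mu/8}$.*

**Lemma D.3 (Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Theorem 14.2).** *For probability measures $P,Q$ and any event $F$, we have $P(F)+Q(F^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.*
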